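# On how close posterior mean and MAP estimators can be under log-concave priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian denoising with a log-concave prior, Darbon and Langlois bounded from above the distance between the posterior mean and maximum a posteriori estimates. We study how small this distance can be. Let $\eta$ be its supremum over all data, measured in posterior standard deviations, and let $\kappa$ be the supremum of the skewness of the one-dimensional posterior marginals. We prove that $\eta\ge c_n\kappa/\ln(4/\kappa)$, where $c_n>0$ depends only on the dimension $n$. The logarithm is necessary when $n\ge2$ and can be dropped when $n=1$. A lower bound in the Euclidean norm follows when the regularization term has a Lipschitz gradient. For general log-concave priors and $n\ge2$, there is no Euclidean lower bound in terms of $\kappa$. At a fixed noise level, we construct priors for which the two estimators agree to any accuracy, uniformly over all data, while both stay away from every affine denoiser.

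## 1. Introduction

An image corrupted by noise can be restored by minimizing an energy or by averaging over a posterior distribution. The two methods give the same result when the noise and the prior are Gaussian. This paper asks how nearly they can agree for other log-concave priors.

Given an observation $x\in\mathbb R^n$, a convex regularization term $J$ and parameters $t,\epsilon>0$, consider the posterior density proportional to
$$y\mapsto e^{-\left(\frac1{2t}|x-y|^2+J(y)\right)/\epsilon}.\tag{1.1}$$
Its mode is the maximum a posteriori (MAP) estimate $u_{MAP}(x)$, and its mean is the posterior mean estimate $u_{PM}(x)$. Darbon and Langlois [9] described these estimates through a first-order and a viscous Hamilton–Jacobi equation. For $J$ strongly convex of parameter $m\ge0$, they proved [9, Proposition 4.4]
$$|u_{PM}(x)-u_{MAP}(x)|\le\sqrt{\frac{nt\epsilon}{1+mt}}.\tag{1.2}$$
Contador, Pérez-Aros and Vilches [7] recently replaced $\sqrt n$ by the optimal constant $\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$. This settles the worst case. It does not say how far (1.2) can be improved for a given prior.

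Two lines of work bear on that question. First, the posterior mean is the MAP estimate for another regularization term [10, 17], for which [9, Theorem 3.2] gives a formula. Okudo and Yano [19] match the two estimators asymptotically by using two different priors. Liu [16] proves lower bounds, for compactly supported priors, on the error of using one regularization term at two noise levels. Barnes and Dytso [2] show that a nearly affine posterior mean forces a nearly Gaussian prior.

Second, for a nearly Gaussian distribution on the line, the difference between mean and mode is given to leading order by the skewness [13]. In several dimensions the leading term involves only a trace of the tensor of third derivatives [15]. This trace can vanish when the tensor does not, so a lower bound cannot come from a single observation. We know of no earlier lower bound in terms of skewness that holds for all log-concave priors.

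### 1.1. Contributions

The answer depends on the norm in which the distance is measured.

In Theorem 3.1 the distance is measured in posterior standard deviations. If some posterior marginal has skewness $\kappa$, then for some observation the two estimates differ by at least a dimensional constant times $\kappa/\ln(4/\kappa)$. This order is optimal in every dimension $n\ge2$, and the optimal order for $n=1$ is $\kappa$. No smoothness of $J$ is assumed. When $\nabla J$ is Lipschitz, Corollary 3.1 gives a Euclidean lower bound that complements (1.2).

In Theorem 4.1 we show that the Euclidean bound fails for general $J$ as soon as $n\ge2$. At a fixed noise level, the left side of (1.2) can be made arbitrarily small for all data at once, while the skewness stays bounded away from zero. For these priors the MAP estimator is as close as we like to optimal in mean squared error, and no affine estimator is.

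### 1.2. Organization

Section 2 collects the known results that we use. Section 3 presents the lower bound and its optimality, and Section 4 presents the Euclidean example. Section 5 concludes. The two longer proofs are in Appendices A and B.

## 2. Background

We write $|\cdot|$ for the Euclidean norm, $|v|_M^2=\langle Mv,v\rangle$, and $B_r$ for the ball of radius $r$ centered at the origin. The class of proper, convex, lower semicontinuous functions is $\Gamma_0(\mathbb R^n)$, and $f^*$ is the Fenchel–Legendre transform of $f$. The density of $N(0,jI)$ is $\gamma_j$, and $\gamma=\gamma_1$. The constants $c,C>0$ depend only on $n$ unless stated otherwise.

**Definition 1** (Bregman divergences). For differentiable $f$, set $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$.

**Definition 2** (Self-concordance). A smooth function $f$ on $\mathbb R^n$ with positive definite Hessian is *$\kappa$-self-concordant* if $|\nabla^3f[v,v,v]|\le\kappa|v|^3_{\nabla^2f}$ everywhere, for all $v$. It is *normalized* if $f(0)=0$, $\nabla f(0)=0$ and $\nabla^2f(0)=I$.

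For such $f$, the same bound holds with three different vectors, and $f^*$ is $\kappa$-self-concordant on its open domain. If $f$ is normalized, so is $f^*$, and the Hessians of both lie between $(1-\kappa|y|/2)^2I$ and $(1-\kappa|y|/2)^{-2}I$ for $|y|<2/\kappa$. See [18].

**Theorem 2.1** (Log-concave densities). *Let $Y$ have density $\rho=e^{-V}$, with $V\in\Gamma_0(\mathbb R^n)$, and covariance $\Sigma$.*

*(i)* [4] *We have $c\le\|\rho\|_\infty^2\det\Sigma\le C$ and $\mathbb E|Y-\mathbb EY|^k\le C_k(\operatorname{tr}\Sigma)^{k/2}$.*

*(ii)* [5] *Every one-dimensional marginal has skewness at most $2$ in absolute value.*

*(iii) We have $\mathbb Ee^{\lambda(V(Y)-\min V)}\le(1-\lambda)^{-n}$ for $0\le\lambda<1$, and hence $\mathbb E[V(Y)-\min V]\le n$.*

*(iv) (Cramér–Rao; Brascamp–Lieb* [3]*) If $V$ is smooth with positive definite Hessian, then $(\mathbb E\nabla^2V)^{-1}\preceq\Sigma\preceq\mathbb E[(\nabla^2V)^{-1}]$. Without smoothness, $\Sigma\preceq I/m$ if $V$ is $m$-strongly convex, and $\Sigma\succeq I/L$ if $\nabla V$ is $L$-Lipschitz.*

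*(v)* [1, 8] *If log-concave functions converge almost everywhere to a function with finite positive integral, then their integrals and moments converge.*

Part (iii) follows from convexity by dilating about the mode. We also use Prékopa's theorem that marginals of log-concave functions are log-concave [3].

**Theorem 2.2** (The Monge–Ampère equation).

*(i) (Aleksandrov; see* [11]*) If a convex $C^2$ function $f$ vanishes on the boundary of a convex body $S$, then for $y\in S$,*
$$|f(y)|^n\le C(\operatorname{diam}S)^{n-1}\operatorname{dist}(y,\partial S)\int_S\det\nabla^2f.$$

*(ii) (Jörgens, Calabi, Pogorelov, Caffarelli; see* [6]*) A convex viscosity solution on $\mathbb R^n$ of $\det\nabla^2f=d$, with $d>0$ constant, is a quadratic polynomial.*

## 3. A lower bound in posterior standard deviations

### 3.1. Set-up

As in [9], we assume:

- (A1) $J\in\Gamma_0(\mathbb R^n)$.
- (A2) The domain of $J$ has nonempty interior.
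- (A3) $J$ is bounded below.

Let $\mathbb E_x$ and $\Sigma(x)$ denote expectation and covariance under (1.1), and define
$$\eta=\sup_x|u_{PM}(x)-u_{MAP}(x)|_{\Sigma(x)^{-1}},\qquad \kappa=\sup_{x}\sup_{v\ne0}\frac{|\mathbb E_x\langle v,Y-u_{PM}(x)\rangle^3|}{|v|^3_{\Sigma(x)}}.$$
By Theorem 2.1(ii), $\kappa\le2$.

It is convenient to use the natural parameter $p=x/(t\epsilon)$ and to set
$$\Phi(y)=\frac1\epsilon\Big(\frac{|y|^2}{2t}+J(y)\Big),\qquad \Lambda(p)=\ln\int e^{\langle p,y\rangle-\Phi(y)}dy,\qquad G=\Lambda-\Phi^*.\tag{3.1}$$
The posterior has mean $\nabla\Lambda$, mode $\nabla\Phi^*$, covariance $\nabla^2\Lambda$ and maximal density $e^{-G}$. Thus $\eta=\sup|\nabla G|_{(\nabla^2\Lambda)^{-1}}$, and $\kappa$ is the best self-concordance constant of $\Lambda$. In particular, $\kappa=0$ exactly when $J$ is a polynomial of degree at most two. Theorem 2.1(i) gives
$$|\ln\det\nabla^2\Lambda-2G|\le C.\tag{3.2}$$

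These definitions make sense for every strongly convex $\Phi\in\Gamma_0(\mathbb R^n)$ whose domain has nonempty interior. Invertible affine changes of $y$, and the addition of affine functions to $\Phi$, preserve $\eta$, $\kappa$ and the left side of (3.2) at corresponding points. By such changes we can move any $p$ to the origin and make $\Lambda$ normalized. We call this *normalizing at $p$*.

### 3.2. The bound and its optimality

**Theorem 3.1** (Optimal lower bound). *For every $n\ge1$ there are constants $c_n,C_n>0$ such that the following hold for all $t,\epsilon>0$.*

*(i) (Lower bound) If $J$ satisfies (A1)–(A3) and $\kappa>0$, then*
$$\eta\ge c_n\frac{\kappa}{\ln(4/\kappa)}.$$
*If $n=1$, then moreover $\eta\ge c_1\kappa$.*

*(ii) (Optimality) There is a sequence of smooth, strongly convex functions $J$ along which $0<\kappa\to0$ and*
$$\eta\le C_n\frac{\kappa}{\ln(4/\kappa)}\quad\text{if }n\ge2,\qquad \eta\le C_1\kappa\quad\text{if }n=1.$$

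*Proof.* See Appendix A for (i). For (ii), we adapt the classical example of a function with Lipschitz Laplacian and unbounded third derivatives.

Let $\Phi=\frac12|\cdot|^2+w$, with $w$ smooth and $\|w\|_{C^3}$ small. Up to a dilation, this potential comes from the strongly convex function $J(y)=|y|^2/(2t)+\epsilon w(y\sqrt{2/(t\epsilon)})$. Up to a constant, $\Lambda=\frac12|\cdot|^2+\ln(\gamma*e^{-w})$. Therefore
$$\Lambda=\tfrac12|\cdot|^2-\gamma*w+\text{const}+O(\|w\|_{C^3}^2)\ \text{ in }C^3,\qquad \nabla\Phi^*(p)=p-\nabla w(p)+O(\|w\|_{C^3}^2).$$
The heat equation gives $|\gamma*\nabla w-\nabla w|\le\frac12\|\nabla\Delta w\|_\infty$. It follows that
$$\eta\le C\big(\|\nabla\Delta w\|_\infty+\|w\|_{C^3}^2\big),\qquad \kappa\le C\|w\|_{C^3}.$$

For $n=1$, take $w=\delta\psi$ with $\psi\in C_c^\infty$ fixed and $(\gamma*\psi)'''(0)\ne0$. As $\delta\to0$, we get $\eta\le C\delta$ and $\kappa\ge c\delta$.

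For $n\ge2$, let $\psi\in C_c^\infty(B_2)$ equal the harmonic polynomial $y_1^3-3y_1y_2^2$ on $B_1$, and take
$$w(y)=\delta\sum_{i=1}^N8^i\psi(2^{-i}y),\qquad\delta=64^{-N}.$$
Then $\|w\|_{C^3}^2\le C\delta$. Both $\Delta\psi$ and $\nabla^4\psi$ vanish outside $B_2\setminus B_1$, so $|\nabla\Delta w|+|\nabla^4w|\le C\delta$. Hence $\eta\le C\delta$ and $\partial_1^3\Lambda(0)=-6N\delta+O(\delta)$. For large $N$ this gives $\kappa\ge N\delta$ and $\ln(4/\kappa)\le CN$, which proves (ii). ∎

**Corollary 3.1** (Euclidean lower bound). *If $J$ satisfies (A1)–(A3), $\nabla J$ is $L$-Lipschitz on $\mathbb R^n$ and $\kappa>0$, then*
$$\sup_x|u_{PM}(x)-u_{MAP}(x)|\ge c_n\sqrt{\frac{t\epsilon}{1+Lt}}\;\frac{\kappa}{\ln(4/\kappa)}.$$

*Proof.* Theorem 2.1(iv) gives $\Sigma(x)\succeq\frac{t\epsilon}{1+Lt}I$. Now apply Theorem 3.1(i). ∎

**Remark 3.1.** By (3.2), $\eta$ acts as a Lipschitz constant for the right side of an approximate Monge–Ampère equation. The logarithm in Theorem 3.1 corresponds to the logarithmic loss in the regularity theory of the exact equation with Lipschitz data [14].

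## 4. Non-Gaussian priors with nearly equal estimators

The next theorem shows that the dependence on $L$ in Corollary 3.1 cannot be removed when $n\ge2$, whatever positive nondecreasing function of $\kappa$ is used.

**Theorem 4.1** (No Euclidean lower bound). *Fix $n\ge2$ and $t,\epsilon>0$. There are a non-Gaussian log-concave probability density $\pi$ on $\mathbb R$ and probability densities $e^{-J_\alpha/\epsilon}$ on $\mathbb R^n$, $0<\alpha<1$, with $J_\alpha$ satisfying (A1)–(A3), such that the following hold as $\alpha\to0$.*

*(i) (Uniform agreement) $\sup_{x\in\mathbb R^n}|u_{PM}(x)-u_{MAP}(x)|\to0$.*

*(ii) (Non-Gaussian limit) The first marginal of the prior tends to $\pi$ in total variation. The first components of both estimators tend locally uniformly to the posterior mean for $\pi$, which is a non-affine function of $x_1$. Moreover, $\liminf\kappa>0$.*

*(iii) (Mean squared error) Let the data be a draw from the prior plus independent $N(0,t\epsilon I)$ noise. The mean squared error of $u_{MAP}$ exceeds the minimum by $o(1)$. That of every affine estimator exceeds the minimum by at least a fixed positive amount.*

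*Proof.* See Appendix B. ∎

The construction uses two pixels $(y,z)$ confined above a perturbed parabola. The spread of $z$ at a given $y$ affects the mean of $y$ differently from its mode. We solve a fixed point equation that makes the mean and mode of $y$ agree exactly, for every admissible exponential tilt. The whole discrepancy then lies in $z$, and we shrink that coordinate.

**Remark 4.1.** Some coordinate has to shrink. Suppose log-concave priors satisfying (i) converge weakly to a law with a density. Then their densities converge almost everywhere [8], so the posterior means and modes converge, and Lemma A.3 shows that the limit is Gaussian. In particular, Theorem 4.1 fails for $n=1$.

## 5. Conclusion

For Gaussian noise and log-concave priors, posterior skewness forces the posterior mean and MAP estimators apart when distance is measured in posterior standard deviations. We found the optimal order of this separation in each dimension. In the Euclidean norm of (1.2), skewness forces no separation when $n\ge2$.

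The lower bound concerns the supremum over all data. Its constant comes from compactness arguments and is not explicit. We do not know whether it can be chosen independently of $n$.

## Appendix A. Proof of Theorem 3.1(i)

We begin with three lemmas. The first is the known engulfing property of sections [11, 12], in the local form that we need.

**Lemma A.1** (Sections). *Let $f\in C^2(\mathbb R^n)$ have positive definite Hessian. Suppose $\sup_S\det\nabla^2f\le b\inf_S\det\nabla^2f$, where $S=\{D_f(\cdot,x)\le2h\}$. There is $\theta=\theta(n,b)\ge1$ such that $D_f(y,x)\le h$ and $D_f(z,x)\le h$ imply $D_f(z,y)\le\theta h$.*

*Proof.* The set $S$ is a convex body. Subtract an affine function, divide by $h$ and apply John's theorem. We may then assume $f=D_f(\cdot,x)$, $h=1$ and $B_1\subset S\subset B_n$.

Since $|\nabla f|\le4$ on $B_{1/2}$, we have $\int_{B_{1/2}}\det\nabla^2f\le|B_4|$. So $\det\nabla^2f\le8^nb$ on $S$. If $f(y)\le1$, Theorem 2.2(i) applied to $f-2$ gives $\operatorname{dist}(y,\partial S)\ge d(n,b)>0$. Hence $|\nabla f(y)|\le2/d$ and $D_f(z,y)\le1+4n/d$. ∎

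Suppose $f(0)=0$, $\nabla f(0)=0$, and the hypothesis holds at $x=0$ for all $h\le T$. Taking $z=0$ gives $\langle\nabla f(y),y\rangle\le(1+\theta)f(y)$ on $\{f\le T\}$. Integrating along rays,
$$f(ry)\le r^{1+\theta}f(y)\quad\text{for }r\ge1,\text{ provided the right side is at most }T.\tag{A.1}$$

**Lemma A.2** (Compactness). *Let $f_j$ be normalized and $2$-self-concordant on $\mathbb R^n$. Suppose $\ln\det\nabla^2f_j-g_j$ is uniformly bounded, where $g_j\in C^1$, $g_j(0)=0$ and $|\nabla g_j|_{(\nabla^2f_j)^{-1}}\le\delta_j\to0$. Then $g_j\to0$ locally uniformly, and a subsequence of $f_j$ converges in $C^2_{loc}(\mathbb R^n)$.*

*Proof.* For $\psi(r)=f_j(rx)$, self-concordance gives $(\sqrt{\psi''})'\le\psi''$. Integrating twice,
$$\int_0^1\sqrt{\psi''}\,dr\le|x|+f_j(x).\tag{A.2}$$
On $\partial B_{1/2}$ we have $\frac1{32}\le f_j\le\frac12$, so $|x|\le\frac12+16f_j(x)$ by convexity. Thus (A.2) gives $|g_j|\le C\delta_j(1+f_j)$.

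Consequently (A.1) holds for $f_j$ with a fixed $\theta$ and with $T=T_j\to\infty$. So the $f_j$ are locally uniformly bounded, and $g_j\to0$ locally uniformly. Finally, $\big|\frac d{dr}\ln\nabla^2f_j(rx)[v,v]\big|\le2\sqrt{\psi''}$. By (A.2), the second derivatives of $f_j$ are locally uniformly bounded, and hence so are the third. ∎

The third lemma treats the limiting case $\eta=0$.

**Lemma A.3** (Exact agreement). *Let $\Phi\in\Gamma_0(\mathbb R^n)$, and define $\Lambda$ and $G$ as in (3.1). If $\Lambda$ is real-valued and $G$ is constant, then $\Phi$ is quadratic.*

*Proof.* *Step 1: geometry.* Translate $y$ so that $\nabla\Lambda(0)=0$. By (3.2), Lemma A.1 applies to all sections of $\Lambda$. In particular $D_\Lambda(p,0)\le\theta D_\Lambda(0,p)$, that is,
$$\langle\nabla\Lambda(p),p\rangle\ge(1+1/\theta)(\Lambda(p)-\Lambda(0)).$$
So $\Lambda$ is superlinear, and $\Phi=\Lambda^*+G$ is finite and smooth on $\mathbb R^n$. We have $\nabla\Phi(0)=0$, and we may assume $\Phi(0)=0$.

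Put $H=\nabla^2\Phi$ and $D=D_\Phi$. By (3.2), $\det H$ is comparable to the constant $e^{-2G}$. Lemma A.1 therefore applies to $\Phi$ and gives
$$D(u,y)\le\theta D(y,u),\qquad D(z,u)\le\theta^2\max\{D(z,y),D(y,u)\}.\tag{A.3}$$
For each $u$, the measure $\mu_u(dy)=e^{-D(y,u)-G}dy$ is the tilt with parameter $\nabla\Phi(u)$. It is a probability measure with mean $u$ and covariance $H(u)^{-1}$.

*Step 2: behavior at large scales.* Let $S_k=\{\Phi\le k\}$. If $y$ and $y'=-ay$, with $a>0$, lie on $\partial S_k$, then
$$\theta k\ge D(y,y')=(1+1/a)\langle\nabla\Phi(y'),y'\rangle\ge k/a.$$
Hence $-S_k\subset\theta S_k$. John's theorem gives linear maps $A_k$ with $B_1\subset A_k^{-1}S_k\subset B_\rho$, where $\rho=\theta\sqrt n$. By convexity and (A.1), the functions $\Phi_k(z)=\Phi(A_kz)/k$ satisfy
$$|z|/\rho-1\le\Phi_k(z)\le(1+|z|)^{1+\theta}.\tag{A.4}$$

The number
$$\beta_k=\Big(\frac k{2\pi}\Big)^{n/2}\int e^{-kD_{\Phi_k}(z,w)}dz=\Big(\frac k{2\pi}\Big)^{n/2}\frac{e^G}{|\det A_k|}$$
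does not depend on $w$, and $\det\nabla^2\Phi_k$ is comparable to $\beta_k^{-2}$. The sets $\nabla\Phi_k(B_\rho)$ are uniformly bounded and contain the open ball of radius $1/\rho$. So $\beta_k$ stays between two positive constants. Along a subsequence, $\beta_k\to\beta>0$ and $\Phi_k\to\Phi_\infty$ locally uniformly.

We claim that $\det\nabla^2\Phi_\infty=\beta^{-2}$ in the viscosity sense. By a small perturbation, it suffices to test with quadratics that have Hessian $Q\succ0$ and touch strictly. If such a quadratic touches from above at $w$, there are $w_k\to w$ with $D_{\Phi_k}(z,w_k)\le\frac12|z-w_k|_Q^2$ on a ball of fixed radius about $w_k$. This gives $\beta\ge(\det Q)^{-1/2}$. If it touches from below, the inequality on the ball is reversed. Outside the ball, convexity gives a uniform linear lower bound on $D_{\Phi_k}(\cdot,w_k)$. This gives $\beta\le(\det Q)^{-1/2}$, and the claim follows.

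By Theorem 2.2(ii), $\Phi_\infty=\frac12|\cdot|_Q^2$ for some $Q\succ0$. Thus $\nabla\Phi_k(z)\to Qz$ locally uniformly along the subsequence.

*Step 3: a martingale.* Let $(Y_j)$ be the Markov chain with transition operator $P\varphi(u)=\int\varphi\,d\mu_u$. Since $\mu_v$ has mean $v$,
$$\int D(y,u)\,\mu_v(dy)=D(v,u)+\int D(y,v)\,\mu_v(dy).$$
The last integral lies in $[0,n]$ by Theorem 2.1(iii). Doob's inequality therefore gives
$$m(r):=\sup_{k\ge1,\,u}\mathbb P_u\Big(\max_{j\le k}D(Y_j,u)>kr\Big)\le n/r.$$

We improve this by Hoffmann-Jørgensen's stopping argument. By Theorem 2.1(iii), a given step has $D(Y_j,Y_{j-1})>kr$ with probability at most $2^ne^{-kr/2}$. Stop the chain when $D(Y_j,u)$ first exceeds $kr$, and use (A.3) twice. The strong Markov property gives
$$m(\theta^4r)\le m(r)^2+2^ne^{-r/2}\qquad(r\ge2).$$
By induction, $m$ decays faster than every power of $r$.

Start the chain at $0$ and put $Z_k=A_k^{-1}Y_k$. By (A.4), all moments of $Z_k$ and of $\nabla\Phi_k(Z_k)$ are bounded in $k$. Step 2 then gives, along the subsequence,
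$$\mathbb E|\nabla\Phi_k(Z_k)-QZ_k|^2_{Q^{-1}}\to0.\tag{A.5}$$

*Step 4: monotonicity.* The gradient of $\Phi$ has polynomial growth, so we may integrate by parts. Under $\mu_u$, the vector $\nabla\Phi$ has mean $\nabla\Phi(u)$, covariance $PH(u)$, and cross-covariance $I$ with $y$. Hence, for $M\succ0$, the sequence $N_j=\nabla\Phi(Y_j)-MY_j$ is a martingale, and
$$e_M(u):=\mathbb E_u|N_1-N_0|^2_{M^{-1}}=\operatorname{tr}\big(M^{-1}PH(u)\big)+\operatorname{tr}\big(MH(u)^{-1}\big)-2n.$$
Theorem 2.1(iv) gives $PH\succeq H$ and $P(H^{-1})\succeq H^{-1}$. So $Pe_M\ge e_M$, and
$$\mathbb E|N_k|^2_{M^{-1}}=\sum_{j<k}P^je_M(0)\ge k\,e_M(0).$$

For $M=M_k=kA_k^{-T}QA_k^{-1}$, the left side is $k$ times the expectation in (A.5). Thus $e_{M_k}(0)\to0$. The trace formula then shows that $M_k$ and $M_k^{-1}$ are bounded. A limit point $M$ satisfies $e_M(0)=0$, which means that $\nabla\Phi(y)=My$ for all $y$. ∎

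*Proof of Theorem 3.1(i).* Suppose the assertion fails. Then there is a sequence of potentials along which $\eta\ln(4/\kappa)/\kappa\to0$, or, for the one-dimensional assertion, $\eta/\kappa\to0$. In both cases $\eta/\kappa\to0$ and $\eta\to0$. Normalize each potential at a suitable point and rotate, so that
$$|\partial_1^3\Lambda(0)|\ge\kappa/2.\tag{A.6}$$
We omit the index of the sequence and pass to subsequences freely.

*Step 1: $\kappa\to0$.* By (3.2), $G(0)$ is bounded, and Lemma A.2 applies to $\Lambda$ with $g=2G-2G(0)$. So $\Lambda\to\Lambda_\infty$ in $C^2_{loc}$, and $\Phi^*\to\Lambda_\infty-G_\infty$ locally uniformly for a constant $G_\infty$.

The function $\Phi_\infty=(\Lambda_\infty-G_\infty)^*$ has a domain with nonempty interior, because $\nabla^2\Lambda_\infty(0)=I$. By continuity of the Legendre transform, $\Phi\to\Phi_\infty$ off the boundary of this domain [20, Theorems 7.17 and 11.34]. For every $R$, we also have $\Phi(y)\ge R|y|-C_R$ uniformly along the sequence. Dominated convergence shows that $\Lambda_\infty$ is the log-Laplace transform of $e^{-\Phi_\infty}$ and that the third moments converge. The limit is Gaussian by Lemma A.3. So (A.6) gives $\kappa\to0$.

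*Step 2: comparison of $\Phi$ with $\Psi=\Lambda^*$.* We may now assume $\eta\le\kappa$, with $\kappa$ small. Put $R=1/(100\kappa)$. On $B_{20R}$, the Hessians of $\Lambda$ and $\Psi$ are within $1/4$ of $I$, and $|\nabla G|\le2\eta$. For $|y|\le2R$, write
$$\Phi(y)=\sup_p\{\langle p,y\rangle-\Lambda(p)+G(p)\}.$$
The expression in braces is concave in $p$, and it is smaller on the sphere $|p|=4|y|+1$ than at $0$. So the supremum is attained inside that sphere. The same holds for the supremum defining $\Psi(y)$. Therefore
$$|\Phi(y)-\Psi(y)-G(0)|\le C\eta(1+|y|)\qquad(|y|\le2R).\tag{A.7}$$

Let $\phi$ be the product of $\Psi-\frac12|\cdot|^2$ with a smooth cutoff at scale $R$ that equals $1$ on $B_{2R}$ and is supported in $B_{4R}$. Then $|\nabla^i\phi(y)|\le C\kappa|y|^{3-i}$ for $0\le i\le3$, and $|\nabla^2\phi|\le C$.

*Step 3: an approximate linear equation.* Set $\mathcal E(u)=\eta(1+|u|)+\kappa^2(1+|u|)^2$ and $a=(2\pi)^{n/2}e^{-G(0)}$, so that $c\le a\le C$. For $|u|\le R$, let $\rho_u$ be the tilted density with mean $u$. By (A.7), for $|z|\le R$,
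$$\rho_u(u+z)=a\gamma(z)\exp\big(-D_\phi(u+z,u)+O(\eta(1+|u|+|z|))\big).$$
The error term is bounded, and $|D_\phi(u+z,u)|\le\min\{C\kappa(|u|+|z|)|z|^2,\ |z|^2/8\}$. Expanding the exponential,
$$\rho_u(u+z)=a\gamma(z)\big(1-D_\phi(u+z,u)+O(\mathcal E(u)e^{|z|^2/4})\big).\tag{A.8}$$

The covariance of $\rho_u$ is at most $2I$. By Theorem 2.1(i), the region $|z|>R$ contributes $O(\kappa^2)$ to its moments in $z$ of order at most three. The same is true of $\gamma(z)(1-D_\phi(u+z,u))$. Integrating (A.8) therefore gives
$$\gamma*\phi(u)-\phi(u)=1-a^{-1}+O(\mathcal E(u)).\tag{A.9}$$
This also holds for $|u|>R$, where the left side is bounded and $\mathcal E\ge c$.

At $u=0$, (A.9) gives $a=1+O(\kappa)$. This conclusion holds wherever we normalize, so (3.2) improves to
$$\ln\det\nabla^2\Lambda=2G-n\ln(2\pi)+O(\kappa)\quad\text{on }\mathbb R^n.\tag{A.10}$$
Let $T_j=\partial_1^3(\gamma_j*\phi)(0)$. Integrating (A.8) at $u=0$ against $z_1^3-3z_1$ gives
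$$\partial_1^3\Lambda(0)=-T_1+O(\eta+\kappa^2).\tag{A.11}$$

*Step 4: the case $n=1$.* The function $(i\xi)^3e^{-\xi^2/2}/(e^{-\xi^2/2}-1)$ is the Fourier transform of a Schwartz function $K$ with zero integral. We have $T_1=K*(\gamma*\phi-\phi)(0)$, so $T_1=O(\eta+\kappa^2)$ by (A.9). Together with (A.11), this contradicts (A.6).

*Step 5: general $n$.* Convolving (A.9) with $\partial_1^3\gamma_j$ removes the constant and gives $|T_{j+1}-T_j|\le C(\eta/j+\kappa^2/\sqrt j)$. Also $|T_k|\le Ck^{-3/2}\|\phi\|_\infty$. By (A.6) and (A.11), for every $k\ge1$,
$$\kappa\le C\big(\eta(1+\ln k)+\kappa^2\sqrt k+k^{-3/2}\|\phi\|_\infty\big).\tag{A.12}$$

To control the last term, apply Lemma A.2 to
$$f(p)=\kappa^2\Lambda(p/\kappa),\qquad g(p)=2G(p/\kappa)-2G(0).$$
Here $f$ is normalized and $1$-self-concordant, and $|\nabla g|_{(\nabla^2f)^{-1}}\le2\eta/\kappa\to0$. By (A.10), $\ln\det\nabla^2f-g\to0$ uniformly. The limit of $f$ therefore solves $\det\nabla^2f=1$ on $\mathbb R^n$, and it equals $\frac12|\cdot|^2$ by Theorem 2.2(ii). Hence $f^*=\kappa^2\Psi(\cdot/\kappa)\to\frac12|\cdot|^2$ locally uniformly. This gives $\kappa^2\|\phi\|_\infty\to0$.

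Fix $\delta\in(0,1)$, take $k=\lceil\delta^2/\kappa^2\rceil$ in (A.12), and divide by $\kappa$. Since $\eta\ln(4/\kappa)/\kappa\to0$, the limit is $1\le C\delta$. This is false for small $\delta$. ∎

## Appendix B. Proof of Theorem 4.1

By scaling, we may take $t=\epsilon=1$. It suffices to treat $n=2$, since independent Gaussian coordinates can be appended. The proof uses the classical method of subsolutions and supersolutions. Its notation is independent of Appendix A.

*Step 1: one-dimensional profiles.* Let $c_*$ be the lower constant in Theorem 2.1(i) for $n=2$. By Stirling's formula, we can fix $b\ge1$ so that $A=\Gamma(b+1)(e/b)^b$ satisfies $2\pi c_*A^2>3$. For $\theta\in\mathbb R$, set
$$k_\theta(r)=b\ln(b/r)-b-\theta\sqrt r,\qquad \chi_\theta(s)=\sup_{r>0}\{-rs-k_\theta(r)\}.$$
Each $\chi_\theta$ is nonincreasing, finite for $s>0$ and infinite for $s<0$. Also $\chi_0(s)=-b\ln s$. Rescaling the variable in the supremum gives
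$$\chi_\theta(s)=-b\ln s+\chi_{\theta/\sqrt s}(1),\qquad \ln\int e^{-rs-\chi_\theta(s)}ds=k_\theta(r)+\ln\frac Ar+\omega(\theta\sqrt r),\tag{B.1}$$
where $\omega:\mathbb R\to\mathbb R$ is defined by the second identity at $r=1$. We have $\omega(0)=0$. Since $\chi_\theta(s)$ is jointly convex in $(\theta,s)$, Prékopa's theorem shows that $\omega$ is concave.

For $\theta>0$, the inequality $\sqrt r\le(1+r)/2$ gives $\chi_\theta(s)\le\chi_0(s-\theta/2)+\theta/2$. This is strict for $0<s<\theta/2$. Integrating gives $\omega(\theta)>0$. By concavity,
$$-\omega(-\theta)\ge\omega(\theta)\ge\omega(1)\min\{\theta,1\}\qquad(\theta\ge0).\tag{B.2}$$
Fix $\delta=\frac12\min\{\omega(1),1\}$.

*Step 2: a monotone operator and its barriers.* Write $q(y)=y^2/2$ and $\mathbb H=\mathbb R\times(0,\infty)$. For $f:\mathbb H\to\mathbb R$, define
$$\Phi_f(y,z)=\sup_{(x,r)\in\mathbb H}\{xy-rz-f(x,r)\},\qquad \mathcal Af(x,r)=\ln\iint e^{xy-rz-\Phi_f(y,z)}dy\,dz+h(r),$$
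where $h(r)=\ln\big(r\sqrt{1+r}/(A\sqrt{2\pi})\big)$. The operator $\mathcal A$ preserves order and commutes with the addition of constants.

For smooth $F$ with $|F''-1|\le\frac12$, let
$$f_{F,\theta}(x,r)=(q+rF)^*(x)+k_\theta(r),\qquad\text{so that}\qquad\Phi_{f_{F,\theta}}(y,z)=q(y)+\chi_\theta(z-F(y)).$$
The integral defining $\mathcal Af_{F,\theta}$ factors after the substitution $s=z-F(y)$. Comparing the integral in $y$ with Gaussian integrals and using (B.1), we obtain
$$|\mathcal Af_{F,\theta}-f_{F,\theta}-\omega(\theta\sqrt r)|\le\|F''-1\|_\infty\min\{r,1\}.$$
Thus $f_0:=f_{q,0}$ is a fixed point. If $0<\theta\le1$ and $|F''-1|\le\delta\theta$, then (B.2) gives
$$\mathcal Af_{F,\theta}\ge f_{F,\theta}+\delta\theta\min\{r,1\},\qquad \mathcal Af_{F,-\theta}\le f_{F,-\theta}.\tag{B.3}$$

*Step 3: another fixed point.* Fix an even $\phi\in C_c^\infty(\mathbb R)$ with $0\le\phi\le\phi(0)=2$ and $|\phi''|\le\delta$. Let $F=q+\phi$, $f_1=f_{F,1}$ and $f_{j+1}=\mathcal Af_j$ for $j\ge1$. By (B.3), these smooth functions increase to a limit $f$ with
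$$f_{F,1}\le f\le\min\{f_0,f_{F,-1}\}.\tag{B.4}$$

If $z>F(y)$, the function $(x,r)\mapsto xy-rz-f_1(x,r)$ has compact superlevel sets in $\mathbb H$. It follows that $\Phi_{f_j}(y,z)$ decreases to $\Phi_f(y,z)$. If $z<F(y)$, all these values are infinite by (B.4). Monotone convergence now gives $f=\mathcal Af$. In particular, $f$ is smooth.

We next show that
$$0<\partial_x^2f\le(1+r/2)^{-1}.\tag{B.5}$$
This holds for $f_1$. Suppose it holds for $f_j$. Then $v_j(\cdot,r)=f_j(\cdot,r)^*$ is $(1+r/2)$-strongly convex, so
$$\Phi_{f_j}\big(y,s+q(y)/2\big)-q(y)=\sup_{r>0}\{v_j(y,r)-(1+r/2)q(y)-rs\}$$
is convex in $(y,s)$. By Prékopa's theorem, the $y$-marginal of $e^{xy-rz-\Phi_{f_j}}$ has a $(1+r/2)$-strongly convex potential. Its variance is $\partial_x^2f_{j+1}$, so Theorem 2.1(iv) completes the induction. The upper bound passes to the limit, and $\partial_x^2f$ is positive because it is a variance.

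Taking partial conjugates in the same way, (B.5) shows that $\Phi_f-q$ is convex and that
$$\Phi_f(y,z)-xy+rz+f(x,r)\ge\tfrac12(1+r/2)\big(y-\partial_xf(x,r)\big)^2.\tag{B.6}$$

The fixed point equation also makes $f$ jointly convex. The probability density proportional to $e^{xy-rz-\Phi_f}$ is at most $e^{h(r)}$. So $\det\nabla^2(f-h)\ge c_*e^{-2h}$ by Theorem 2.1(i). Since $h''\ge-3/(2r^2)$, (B.5) gives
$$\det\nabla^2f=\det\nabla^2(f-h)+h''\,\partial_x^2f\ge\frac{2\pi c_*A^2-3}{r^2(1+r)}>0.$$
By convex duality, this density has mode $(\partial_xf,-\partial_rf)$. Its mean is $(\partial_xf,-\partial_rf+h')$. **The first coordinates of the mean and the mode therefore agree for every $(x,r)\in\mathbb H$.**

*Step 4: behavior at infinity.* Fix $0<\theta\le1$, and let $F_a(y)=q(y)+\delta\theta(y-a)^2/2+\theta$. There is $a_\theta$ such that $F_a\ge F+\theta$ whenever $|a|\ge a_\theta$. For such $a$, we claim that $g=f_{F_a,\theta}$ satisfies $g\le f$.

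By (B.4), $g-f\le\sqrt r-\theta r$, so $M=\sup(g-f)$ is finite. Applying $\mathcal A$ to $g\le f+M$ and using (B.3) gives
$$g-f\le\min\big\{\sqrt r,\ M-\delta\theta\min\{r,1\}\big\}.$$
If $M>0$, the supremum of the right side is less than $M$. This contradiction proves the claim.

From (B.4), and from the claim with $a=x/(1+r)$, we get
$$0\le f_0-f\le2r+\sqrt r,\qquad f_0-f\le\theta(r+\sqrt r)\ \text{ if }|x|\ge(1+r)a_\theta.\tag{B.7}$$
So $(f_0-f)(x,1)\to0$ as $|x|\to\infty$. But (B.4) gives $(f_0-f)(0,1)\ge1$. Since $f_0(\cdot,1)$ is quadratic, $f(\cdot,1)$ is not.

For $s=z-q(y)>0$, write
$$\Phi_f(y,z)=q(y)-b\ln s+E(y,s).\tag{B.8}$$
By (B.4), $E\ge0$, and $\Phi_f=\infty$ for $s\le0$. Also $\Phi_f-q\le\chi_1(s-2)$. If $|y|\ge a_\theta$, the claim with $a=y$ gives $\Phi_f-q\le\chi_\theta(s-\theta)$. The finite convex function $\theta\mapsto\chi_\theta(1)$ vanishes at $0$. Hence (B.1) shows that
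$$E(y,s)\to0\quad\text{if }s\to\infty,\text{ or if }|y|\to\infty\text{ with }s\text{ bounded away from }0.\tag{B.9}$$

*Step 5: extension to all tilts.* Define
$$\Psi_\alpha(y,z)=\Phi_f(y,z)+\alpha y^4+\tfrac12\alpha^2z^2.$$
We show that the first coordinates of the mean and the mode differ by $o(1)$ as $\alpha\to0$, uniformly over all exponential tilts of $e^{-\Psi_\alpha}$.

Consider a tilt with mode $(\bar y,\bar z)$. The optimality condition provides a subgradient $(x,-r)$ of $\Phi_f$ at this point. We have $r>0$, because $f\to\infty$ as $r\to0$ by (B.4). Hence $(\bar y,\bar z)=(\partial_xf,-\partial_rf)(x,r)$. With $\xi=y-\bar y$, the tilted potential minus its minimum is
$$\big[\Phi_f(y,z)-xy+rz+f(x,r)\big]+\alpha(6\bar y^2\xi^2+4\bar y\xi^3+\xi^4)+\tfrac12\alpha^2(z-\bar z)^2.\tag{B.10}$$
The middle term is at least $2\alpha\bar y^2\xi^2$. By (B.6) and Theorem 2.1(iii),
$$\big(\tfrac12+\tfrac r4+2\alpha\bar y^2\big)\mathbb E\xi^2+\tfrac12\alpha^2\,\mathbb E(z-\bar z)^2\le2.\tag{B.11}$$

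Take any sequence of tilts with $\alpha\to0$. It suffices to find a subsequence along which $\mathbb E\xi\to0$. If $r+\alpha\bar y^2$ is unbounded, (B.11) provides one. So assume $r\to r_\infty<\infty$ and $6\alpha\bar y^2\to B<\infty$. In particular, $\alpha\bar y\to0$.

Suppose first that $r_\infty>0$ and $x$ converges. Then $(\bar y,\bar z)$ converges, and the last two terms of (B.10) tend to zero pointwise. Step 3 and Theorem 2.1(v) give $\mathbb E\xi\to0$.

Otherwise we may assume $r\to0$ or $|x|\to\infty$. Then $(f_0-f)(x,r)\to0$ by (B.7). Let $\bar s=\bar z-q(\bar y)$. Fenchel's equality for $f$, together with $\Phi_{f_0}\le\Phi_f$, gives
$$\frac{1+r}2\Big(\bar y-\frac x{1+r}\Big)^2+\Big(r\bar s-b-b\ln\frac{r\bar s}b\Big)\le(f_0-f)(x,r).$$
Both terms on the left are nonnegative, so $\bar y-x/(1+r)\to0$ and $r\bar s\to b$.

By (B.8) and (B.10), the density of $\xi$ is proportional to a function that, at each fixed $\xi$, equals
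$$e^{-(\frac{1+r_\infty}2+B)\xi^2+o(1)}\cdot\frac1\lambda\int_0^\infty(rs)^b\,e^{-rs-E(\bar y+\xi,s)-\frac12\alpha^2(s-\bar s+\bar y\xi+\xi^2/2)^2}ds,$$
where $\lambda=\min\{1/r,1/\alpha\}$. Pass to a subsequence with $r\lambda\to a_1$ and $\alpha\lambda\to a_2$, so that $\max\{a_1,a_2\}=1$. Substitute $s=\bar s+\lambda w$. The integrand is log-concave in $w$. By (B.9), it converges almost everywhere to
$$(b+a_1w)_+^b\,e^{-b-a_1w-a_2^2w^2/2}.$$
This limit has finite positive integral and does not depend on $\xi$. Apply Theorem 2.1(v), first in $w$ and then to the log-concave marginal in $\xi$. The moments of $\xi$ converge to those of a centered Gaussian, so $\mathbb E\xi\to0$.

*Step 6: the priors.* Use image coordinates $(y_1,y_2)=(y,\alpha^2z)$, and define
$$J_\alpha(y_1,y_2)=\big[\Phi_f(y,z)-q(y)+z\big]+\alpha y^4+\tfrac12(\alpha^2-\alpha^4)z^2+\text{const}.$$
The bracket is convex and lower semicontinuous, and it is finite for $z>F(y)$. By (B.8), it is at least $q(y)+s-b\ln s$. So (A1)–(A3) hold, and we can choose the constant to make $e^{-J_\alpha}$ a probability density.

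In the variables $(y,z)$, the posterior for data $(x_1,x_2)$ is proportional to
$$\exp\big(x_1y+(\alpha^2x_2-1)z-\Psi_\alpha(y,z)\big).\tag{B.12}$$
By Step 5, the first coordinate of $u_{PM}-u_{MAP}$ tends to zero uniformly. By (B.11), the second is at most $2\alpha$ in absolute value. This proves (i).

Let $\pi$ be the normalized $y$-marginal of $e^{-(\Phi_f-q+z)}$. It is log-concave, and dominated convergence shows that the first marginal of the prior tends to $\pi$ in total variation. The fixed point equation gives
$$\ln\int e^{xy-q(y)}\pi(y)\,dy=f(x,1)+\text{const},$$
which is not quadratic by Step 4. So $\pi$ is not Gaussian, and its posterior mean $\partial_xf(\cdot,1)$ is not affine.

By (B.12) and Theorem 2.1(v), the $j$th posterior cumulant of $y_1$ tends to $\partial_x^jf(x_1,1)$. Taking $j=2,3$ at a point where $\partial_x^3f(\cdot,1)\ne0$ gives $\liminf\kappa>0$. Taking $j=1$ gives pointwise convergence of the first component of $u_{PM}$. The convergence is locally uniform because $\nabla u_{PM}=\Sigma\preceq I$, and it extends to $u_{MAP}$ by (i). This proves (ii).

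Finally, the mean squared error of an estimator $u$ exceeds the minimum by $\mathbb E|u(X)-u_{PM}(X)|^2$, where $X$ is the observation. For $u_{MAP}$, this tends to zero by (i). Fix a ball on which $x\mapsto\partial_xf(x_1,1)$ is not affine. The priors are tight, so the densities of $X$ have a common positive lower bound on this ball. By (ii), the $L^2$ distance on this ball from $u_{PM}$ to the space of affine maps stays bounded away from zero. This proves (iii). ∎

## References

[1] S. Artstein-Avidan, B. Klartag and V. Milman. The Santaló point of a function, and a functional form of the Santaló inequality. *Mathematika* 51, 2004.

[2] L. Barnes and A. Dytso. Functional uniqueness and stability of Gaussian priors in optimal $L^1$ estimation. arXiv:2511.16864, 2025.

[3] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

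[4] S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.

[5] S. Bubeck and R. Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance. *Math. Oper. Res.* 44, 2019.

[6] L. Caffarelli and Y. Y. Li. An extension to a theorem of Jörgens, Calabi, and Pogorelov. *Comm. Pure Appl. Math.* 56, 2003.

[7] G. Contador, P. Pérez-Aros and E. Vilches. Sharp bounds for stochastic proximal and projection estimators via radial dominance. arXiv:2607.08670, 2026.

[8] M. Cule and R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.* 4, 2010.

[9] J. Darbon and G. P. Langlois. On Bayesian posterior mean estimators in imaging sciences and Hamilton–Jacobi partial differential equations. *J. Math. Imaging Vis.* 63, 2021. Numbering follows the March 2020 version, arXiv:2003.05572.

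[10] R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.* 59, 2011.

[11] C. E. Gutiérrez. *The Monge–Ampère Equation*. Birkhäuser, 2001.

[12] C. E. Gutiérrez and Q. Huang. Geometric properties of the sections of solutions to the Monge–Ampère equation. *Trans. Amer. Math. Soc.* 352, 2000.

[13] J. B. S. Haldane. The mode and median of a nearly normal distribution with given cumulants. *Biometrika* 32, 1942.

[14] H.-Y. Jian and X.-J. Wang. Continuity estimates for the Monge–Ampère equation. *SIAM J. Math. Anal.* 39, 2007.

[15] A. Katsevich. The Laplace approximation accuracy in high dimensions: a refined analysis and new skew adjustment. Preprint, 2023.

[16] K. Liu. Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926, 2026.

[17] C. Louchet and L. Moisan. Posterior expectation of the total variation model: properties and experiments. *SIAM J. Imaging Sci.* 6, 2013.

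[18] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[19] M. Okudo and K. Yano. Matching prior pairs connecting maximum a posteriori estimation and posterior expectation. *Bayesian Anal.* 21, 2026.

[20] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
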